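# Hysteretic Control Is Optimal for the Slow Server Problem with Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue with batch Poisson arrivals is attended by a permanent server and by a second server that can be switched on at a fixed cost. Nobel and Tijms (2000) studied the two-level hysteretic rules for this system and left unproved that such a rule minimizes the average cost among all policies. In this paper, we prove that it does, for any stable service rates and any unbounded non-decreasing holding cost with finite mean. The proof treats the two levels as the only parameters and shows that every locally optimal pair is optimal among all policies. Hence four inequalities certify optimality, and a search over neighboring levels finds an optimal policy. The same method gives the corresponding result for the M/G/1 queue with two service modes and a switching cost.

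## 1 Introduction

Many queueing control problems are Markov Decision Processes (MDPs) whose optimal policies are expected to depend on a few thresholds. When a change of action carries a fixed cost, one expects *hysteresis*: capacity is added at a high queue length and removed at a lower one.

A classical example without fixed costs is the *slow server problem*, in which two servers of different speeds share a queue and a customer cannot be moved once in service. Lin and Kumar [7] proved that the slow server should be used only above a threshold. Nobel and Tijms [9] added batch arrivals, operating costs and a setup cost. They developed a policy iteration algorithm within the class of two-level rules, and expressly did not prove that this class contains an overall optimal policy. We know of no later proof.

A standard route to such results is to show that value iteration preserves convexity and related inequalities [6]. A setup cost blocks this route. Suppose there are no arrivals, each customer costs one per unit time, and the service rates are $\mu_1,\mu_2$. The $n$th customer then adds $n/\mu_1$ to the cost below the switch-on level and $n/(\mu_1+\mu_2)$ above it. A large setup cost makes that level large, so the value function is not convex.

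In this paper, we settle the question with an idea of Roy, Borkar, Karandikar and Chaporkar [11]. They treat the threshold of an admission problem as the only parameter, move it along the gradient of the average reward, and show that no local optimum traps the search. Their argument starts from the optimality of threshold policies. We reverse the order: we show directly that a locally optimal pair of levels satisfies the full optimality equation, and obtain the structure of the optimal policy as a consequence. Convexity is replaced by a one-sided property that does survive the setup cost.

Without setup costs, the result of [7] has been extended to more general arrivals [14] and recently to one fast and two identical slow servers [15]. Hysteresis is known to be optimal for the M/M/1 queue with adjustable rates [8, 5] and for switching the entire capacity of an M/M/$\infty$ queue [4]. Those models have single arrivals and no customer committed to a slow server. Our first-passage decomposition follows Stidham and Weber [12], and our reduction to finitely many states is an embedding of the kind used in [9]. The general local-to-global theorem of Bhandari and Russo [2] for infinite horizons assumes that the policy class is closed under policy improvement, which we do not assume.

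Section 2 gives the model and Section 3 the structural results. Section 4 develops the search algorithm and Section 5 its complexity. Section 6 contains an example, Section 7 treats the M/G/1 queue, and Section 8 concludes. The longer proofs are in the appendices.

## 2 System Model & Problem Formulation

Batches arrive in a Poisson stream of rate $\lambda>0$, with independent sizes distributed as $X\ge1$. Servers 1 and 2 have exponential service times with rates $\mu_1,\mu_2>0$. We put $\mu=\mu_1+\mu_2$ and assume $\nu=\mu-\lambda\mathbb EX>0$. We do not need $\mu_1\ge\mu_2$.

Server 1 takes a waiting customer whenever it is free. Server 2 may be switched on whenever a customer is waiting, and it then takes that customer. Services are never interrupted. On completing a service, server 2 either takes another waiting customer or is switched off.

Each switch-on costs $K\ge0$. Server 2 costs $r\in\mathbb R$ per unit time while on. With $n$ customers present, holding cost accrues at rate $h(n)\ge0$. If $C(t)$ is the cost up to time $t$, we minimize
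$$J(\pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E_\pi C(t)\tag{1}$$
over all non-anticipating, possibly randomized policies $\pi$.

Write
$$\nabla F(n)=F(n)-F(n-1),\qquad \gamma_j=\lambda\mathbb P(X\ge j),\qquad \Gamma x(n)=\sum_{j\ge1}\gamma_jx(n+j).$$
Thus $\Gamma\nabla F(n)=\lambda\mathbb E[F(n+X)-F(n)]$. Suppose that customers depart at rate $\mu$, and let $u(j)$ be the expected time spent at level $n+j$ during a passage from $n$ to $n-1$. First-step analysis gives
$$\mu u(j)=\mathbf 1\{j=0\}+\sum_{i=1}^j\gamma_iu(j-i),\qquad \sum_{j\ge0}u(j)=\frac1\nu.\tag{2}$$

**Assumption 1.** The function $h$ is non-decreasing and unbounded, and $H(n)=\sum_{j\ge0}u(j)h(n+j)$ is finite for all $n$.

For linear $h$, this only asks that $\mathbb EX^2<\infty$.

A *rule* is a pair of integers $T=(m,M)$ with $1\le m<M$. It switches server 2 on when at least $M$ customers are present. It switches server 2 off when that server completes a service and leaves at most $m$ customers behind. Above level $M$ both servers work, and the empty state is reachable from everywhere. Hence the cycles between successive emptyings have finite mean length and cost, and the rule has a finite average cost $g(T)$ that does not depend on the initial state.

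## 3 Structure of Optimal Policy

Fix a rule and write $g=g(T)$. The *net cost* of a time interval is its cost minus $g$ times its length. Let $V(n)$, $B(n)$ and $U(n)$ be the expected net costs until the system is empty, starting with $n$ customers and with server 2 off, busy and just finished, respectively. Both $V$ and $U$ are taken before the decision. Define
$$D(n)=V(n)-B(n),\qquad n\ge1.$$
Then $D(n)=K$ for $n\ge M$. Also, $U(n)=V(n)$ for $n\le m$ and $U(n)=B(n)$ for $n>m$.

We use the conventions $\nabla V(0)=\nabla B(1)=0$, and define $\psi=h-g+\Gamma\nabla V-\mu_1\nabla V$ on $n\ge0$. The evaluation equations are
$$\psi(n)=0,\qquad 0\le n<M,\tag{3}$$
$$h(n)+r-g+\Gamma\nabla B(n)-\mu_1\nabla B(n)+\mu_2[U(n-1)-B(n)]=0,\qquad n\ge1.\tag{4}$$

We compare the increments of $V$ and $B$ with the net cost of a passage in which both servers work, namely
$$q(n)=H(n)+\frac{r-g}{\nu},\qquad\text{which satisfies}\quad \mu q=h+r-g+\Gamma q.\tag{5}$$
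Put
$$f=\mu_2q-r,\qquad y=\nabla V-q,\qquad z=\nabla B-q.$$
The functions $q$ and $f$ are non-decreasing. We have $y(0)=-q(0)$, $z(1)=-q(1)$, and $\nabla D(n)=y(n)-z(n)$ for $n\ge2$.

From a busy state with $n\ge m+2$, both servers work until level $n-1$ is reached, and server 2 is still on at that time. Therefore $z(n)=0$ for $n\ge m+2$, and $y(n)=0$ for $n>M$. Substituting (5) into the definition of $\psi$ and into (4) gives
$$\psi=f+\Gamma y-\mu_1y,\tag{6}$$
$$\mu_1z(n)=\Gamma z(n)+\mu_2[D(n)-y(n)],\qquad 1\le n\le m+1,\tag{7}$$
$$\mu z(n)=\Gamma z(n)+\mu_2D(n-1),\qquad 2\le n\le m+1.\tag{8}$$
In particular, $\psi(M)=f(M)-\mu_1y(M)$, $\psi(n)=f(n)$ for $n>M$, and
$$y(M)=\begin{cases}K-D(M-1),&M\ge m+2,\\ K-\frac{\mu_1}{\mu}D(m),&M=m+1.\end{cases}\tag{9}$$

The first lemma is our substitute for convexity. We state it in general form for use in Section 7.

**Lemma 1.** *Let $a>0$, and let $\Gamma$ be defined by any non-negative, non-increasing, summable sequence $(\gamma_j)$. Let $y$ be a sequence on $n\ge n_0$ with $y(M)\ge0$ and $y(n)=0$ for $n>M$. Suppose that $ay-\Gamma y$ is non-decreasing on $n_0\le n<M$. Then, for $n_0<n<M$,*
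$$y(n)\le0\quad\Longrightarrow\quad y(n-1)\le y(n).$$

*Proof.* See Appendix A. ∎

By (3) and (6), the lemma applies to our $y$, with $a=\mu_1$ and $n_0=0$, whenever $y(M)\ge0$. The next lemma turns information at the two levels into monotonicity everywhere.

**Lemma 2.** *Suppose that $y(M)\ge0$ and $D(m+1)\ge0$. If $D(m)\le0$, then $D$ is non-decreasing on $n\ge1$. If $m=1$, then $D$ is non-decreasing on $n\ge2$, whatever the sign of $D(1)$.*

*Proof.* See Appendix B. ∎

Let $\bar g=g(1,2)$. Since $H$ is unbounded, we can fix $N\ge3$ such that
$$\mu_2\Big(H(N)+\frac{r-\bar g}{\nu}\Big)-r>\mu_1K+\frac{\mu_1\mu}{\mu_2}\Big(H(1)+\frac{r^+}{\nu}\Big).\tag{10}$$
Let $\mathcal T_N$ be the set of rules with $M\le N$.

**Theorem 1.** *Under Assumption 1, some rule in $\mathcal T_N$ minimizes (1) among all policies, from every initial state.*

*Proof.* By Theorem 2 below, Algorithm 1 returns such a rule. ∎

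**Remark 1.** As stated in Section 2, server 2 is on only while it serves. The question is meaningful only with such a convention. If an idle server could stay on and $r=0<K$, every rule would be beaten by making the same assignments without ever switching off.

## 4 Structure-aware Search Algorithm

### 4.1 Gradient Based Framework

We measure any other policy against the rule $T$ by charging it the following *residuals*.

| Event, with $n$ customers present | Residual |
|---|---|
| One unit of time with server 2 off | $\psi(n)$ |
| Switching on ($n\ge2$) | $K-D(n)$ |
| Switching off | $D(n)$ if $n>m$, otherwise $0$ |
| Keeping server 2 on after its completion ($n\ge2$) | $-D(n)$ if $n\le m$, otherwise $0$ |

The next statement is the usual comparison identity of policy iteration [10].

**Proposition 1.** *For any rule $T'$, the difference $g(T')-g(T)$ is the long-run residual per unit time under $T'$. If this difference is zero, then the functions $V,B,U$ of $T'$ exceed those of $T$ by the expected residual collected under $T'$ until the system empties.*

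*Proof.* See Appendix C. ∎

The *neighbors* of $T$ are those of the following pairs that are rules. Each incurs at most one kind of nonzero residual, which we call its *test value*.

| Neighbor | $(m,M+1)$ | $(m,M-1)$ | $(m+1,M)$ | $(m-1,M)$ |
|---|---|---|---|---|
| Test value | $\psi(M)$ | $K-D(M-1)$ | $D(m+1)$ | $-D(m)$ |

Moving to a neighbor changes $g$ by the test value times the frequency of the corresponding event. The test values are thus a discrete gradient of $g$. We call a rule *locally optimal* if the test values of all its neighbors are non-negative.

### 4.2 Search and Online Algorithms

**Algorithm 1 (search over levels).**

1. Set $T\leftarrow(1,2)$.
2. Compute the test values of $T$.
3. If some neighbor in $\mathcal T_N$ has a negative test value, move to any such neighbor and return to step 2.
4. Otherwise, return $T$.

**Theorem 2.** *Every locally optimal rule minimizes (1) among all policies. Algorithm 1 returns a locally optimal rule after at most $N(N-1)/2$ evaluations.*

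*Proof.* See Appendix D. ∎

**Corollary 1.** *If $\mathbb P(X=1)>0$, then every rule whose average cost is no larger than that of its neighbors is optimal among all policies.*

*Proof.* Under each neighbor, the relevant event can be reached from the empty state by single arrivals and service completions. Its frequency is therefore positive, and the test value has the sign of the change in $g$. ∎

This gives a model-free version of the search, which needs only a valid $N$. In round $k$, the candidates are the current rule, its neighbors in $\mathcal T_N$, and $(1,2)$. Run each for $2^k$ cycles, and keep the one with the lowest observed cost per unit time.

**Corollary 2.** *If $\mathbb P(X=1)>0$, then almost surely the retained rule is optimal in all but finitely many rounds.*

*Proof.* Attach an i.i.d. sequence of cycles to each rule, and let round $k$ use cycles $2^k+1,\dots,2^{k+1}$. By the strong law, the estimates for all rules in $\mathcal T_N$ converge. Eventually, each round therefore selects a candidate of least true cost. From then on, the retained cost is non-increasing and at most $\bar g$. It decreases strictly unless no neighbor in $\mathcal T_N$ is better. In that case the rule is optimal, by Lemma 4 in Appendix D and Theorem 2. ∎

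## 5 Computational and Storage Complexity

Suppose that $H$ and $\gamma$ have been tabulated. To evaluate a rule, regard $g$ and $y(M)$ as unknowns. Equations (3), (6) and (7), together with $D(M)=K$, express $y$, $z$ and $D$ as affine functions of these unknowns by downward recursion. The conditions $y(0)=-q(0)$ and $z(1)=-q(1)$ then determine both unknowns. The online scheme stores only the current rule, counters and at most six estimates.

| Method | Numbers stored | Arithmetic operations |
|---|---|---|
| Algorithm 1 | $O(M)$ | $O(M^2)$ per evaluation |
| Online scheme | $O(1)$ | $O(1)$ per event |

By Theorem 2, a single evaluation and at most four sign checks suffice to verify all of the infinitely many optimality inequalities.

## 6 Numerical Example

Take $\lambda=1$, $X=1$, $\mu_1=2$, $\mu_2=1$, $h(n)=n$, $r=0$ and $K=1$. Then $q(n)=(n-g)/2+1/4$.

The rule $(1,2)$ has $g=35/38$ and $\psi(2)=-22/19$, so the search moves to $(1,3)$. There,
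$$g=\frac{81}{98},\qquad \psi(3)=\frac{43}{98},\qquad K-D(2)=\frac{22}{49},\qquad D(2)=\frac{27}{49}.$$
All three test values are positive, so no policy has average cost below $81/98$.

## 7 Extensions

Lemma 1 uses only that the queue moves down in unit steps. It therefore also applies to the M/G/1 queue with two service modes. Tijms [13] proved the optimality of a single level when switching is free, and Federgruen and Tijms [3] analyzed two-level rules. We know of no optimality proof with a switching cost and general service times.

Customers now arrive singly at rate $\lambda$, and each costs one per unit time. At the start of each service, with $n\ge1$ customers present, the controller chooses a mode $i\in\{1,2\}$. The service costs $r_i\ge0$ and takes a time $S_i$ with mean $b_i$ and finite variance. We assume $0<b_2<b_1$ and $\lambda b_2<1$. A change from mode 1 to mode 2 costs $K\ge0$. Any cost for the reverse change can be included in $K$.

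A *step* runs from one service start to the next. The criterion is the upper limit, as $k\to\infty$, of the expected cost of the first $k$ steps divided by their expected duration. The rule $(m,M)$ changes to mode 2 when $n\ge M$ and back to mode 1 when $n\le m$.

**Theorem 3.** *In this M/G/1 queue, either some rule $(m,M)$ or the policy that always uses mode 2 is optimal among all policies.*

*Proof.* See Appendix E. ∎

Our proofs do not cover discounting, setup times, a standby state or several switchable servers.

## 8 Conclusions

We have proved that a two-level rule minimizes the average cost in the slow server problem with setup costs, which answers the question left by Nobel and Tijms. The proof optimizes over the two levels and shows that the local optimality conditions imply all the others. The same fact guarantees the convergence of a search over levels, and the method also applies to the M/G/1 queue with two service modes.

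## Appendix A: Proof of Lemma 1

Define $w$ by $aw(j)=\mathbf 1\{j=0\}+\sum_{i=1}^j\gamma_iw(j-i)$, and put $W(k)=\sum_{j=0}^kw(j)$. Both functions are zero at negative arguments. On $k\ge0$, $W$ is positive and non-decreasing. It is the scale function of a skip-free walk (see [1]), and we recall the standard proof that it is log-concave.

Consider the walk on $\mathbb Z$ that moves down by one at rate $a$ and up by $j$ at rate $\gamma_j-\gamma_{j+1}$. Its generator is $\Gamma\nabla-a\nabla$. Applied to $n\mapsto W(k-n)$, the generator gives $\mathbf 1\{n=k+1\}$. This function is therefore harmonic on $\{0,\dots,k\}$, and it vanishes above $k$. By optional stopping,
$$\frac{W(k)}{W(k+1)}=\mathbb P_0(\text{the walk hits }-1\text{ before exceeding }k).$$
Hence $W(k+1)/W(k)$ is at least one and non-increasing in $k$.

Let $\sigma=ay-\Gamma y$ and $e(k)=\sigma(k)-\sigma(k+1)$. Solving downward from $M$ and summing by parts gives
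$$y(n)=\sum_{j\ge0}w(j)\sigma(n+j)=\sum_{k=n}^MW(k-n)e(k).$$
We have $e(M)=ay(M)\ge0$, and $e(k)\le0$ for $k\le M-2$. So there is $s\in\{M-1,M\}$ such that $e(k)\ge0$ for $k\ge s$ and $e(k)\le0$ for $k<s$.

Fix $n$ with $n_0<n<M$, and put $\theta=W(s-n+1)/W(s-n)\ge1$. Then
$$W(k-n+1)\le\theta W(k-n)\quad(k\ge s),\qquad W(k-n+1)\ge\theta W(k-n)\quad(n-1\le k<s).$$
Multiplying by $e(k)$ and summing yields $y(n-1)\le\theta y(n)$. If $y(n)\le0$, the right side is at most $y(n)$. ∎

## Appendix B: Proof of Lemma 2

Put $\delta=y-z$ on $n\ge1$. Then $\delta(n)=\nabla D(n)$ for $n\ge2$, and $\delta(1)=\nabla V(1)$. Let $n^*$ be the largest $n\ge2$ with $y(n)<0$, or $n^*=1$ if there is none. Note that $n^*<M$.

**Levels above $n^*$.** If $n>n^*$ and $n\ge m+2$, then $\delta(n)=y(n)\ge0$. When $m=1$, this covers every $n>\max(n^*,2)$.

Suppose that $D(m)\le0$. We show by downward induction that $z(n)\le0$, and hence $\delta(n)\ge0$, for $n^*<n\le m+1$. At $n=m+1$ this follows from (8). For $n\le m$, the induction hypothesis gives $\Gamma z(n)\le0$ and $D(n)\le D(m)\le0$. Since $y(n)\ge0$, equation (7) gives $z(n)\le0$.

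This proves the lemma if $n^*=1$. From now on let $n^*\ge2$. In both cases of the lemma, we know that $\delta(n)\ge0$ for $n>n^*$.

**Levels up to $n^*$.** Lemma 1 gives $y(0)\le y(1)\le\dots\le y(n^*)$. Adding the non-decreasing function $q$, we obtain
$$0=\nabla V(0)\le\nabla V(1)\le\dots\le\nabla V(n^*).\tag{11}$$

Let $G=V-U$, so that $G(n)=0$ for $n\le m$ and $G(n)=D(n)$ for $n>m$. Subtracting (4) from (3) gives, for $1\le n<M$,
$$\lambda\mathbb E[D(n+X)-D(n)]-\mu_1\delta(n)-\mu_2D(n)+\mu_2G(n-1)+\mu_2\nabla V(n)=r.$$
Taking differences gives, for $2\le n<M$,
$$(\lambda+\mu)\delta(n)=\lambda\mathbb E\delta(n+X)+\mu_1\delta(n-1)+\mu_2\nabla G(n-1)+\mu_2[\nabla V(n)-\nabla V(n-1)].\tag{12}$$

Suppose that $d=\min_{n\ge1}\delta(n)$ is negative, and let $n$ be the smallest minimizer. Since $\delta(1)\ge0$ by (11), we have $2\le n\le n^*$ and $\delta(n-1)>d$. The quantity $\nabla G(n-1)$ equals $0$, $D(m+1)$ or $\delta(n-1)$, so it is at least $d$. The last term of (12) is non-negative by (11). The right side of (12) therefore exceeds $(\lambda+\mu)d$, a contradiction. ∎

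## Appendix C: Proof of Proposition 1

Let $\Phi_t$ be the value of $V$, $B$ or $U$, computed for $T$, in the state occupied at time $t$. Let $\mathcal R_t$ be the accumulated residual. The residual of a decision is exactly its cost plus the change it causes in $\Phi$. By (4) and the definition of $\psi$, the process
$$C(t)-gt+\Phi_t-\mathcal R_t\tag{13}$$
has zero drift under every policy.

Now follow $T'=(m',M')$, and take $L\ge\max(M,M')$. A stay above $L$ begins in a busy state at some level $n$, possibly after a switch-on with zero residual. It ends in the busy state at level $L$. It incurs no residual, and its expected net cost is
$$\sum_{k=L+1}^nq(k)=B(n)-B(L).$$
This quantity is integrable over the batch size, because $\Gamma H=\mu H-h$ is finite.

Treating each such stay as one transition leaves a finite semi-Markov chain in which the empty state is reachable from every state. Optional stopping at the next emptying gives
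$$\mathbb E_{T'}[\text{cost}-g\cdot\text{time}]=\Phi_0+\mathbb E_{T'}[\text{residual}].$$
Applying this to one cycle and dividing by its mean length proves the first claim. Applying it from an arbitrary state proves the second. ∎

## Appendix D: Proof of Theorem 2

The following three lemmas use (10), but they do not otherwise use that $h$ is unbounded.

Suppose that all test values of $T$, except possibly $\psi(M)$, are non-negative. By (9) and $D(M)=K\ge0$,
$$D(m+1)\ge0,\qquad D(m)\le0\ \text{ if }m\ge2,\qquad y(M)\ge0\ \text{ if }T\ne(1,2).\tag{14}$$

**Lemma 3.** *All residuals of a locally optimal rule are non-negative.*

*Proof.* First let $T\ne(1,2)$. By (14) and Lemma 2, $D$ is non-decreasing on $n\ge2$. Hence $D(n)\le0$ for $2\le n\le m$, and $0\le D(n)\le K$ for $n>m$. This covers the three residuals attached to decisions. Moreover, $f(M)=\psi(M)+\mu_1y(M)\ge0$. Thus $\psi(n)=f(n)\ge0$ for $n>M$.

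Now let $T=(1,2)$. Then $D(n)=K$ for $n\ge2$, so it suffices to prove $f(2)\ge0$. Suppose that $f(2)<0$. Since $\psi(2)\ge0$, we get $y(2)<0$. Equations (9) and (8) then give $D(1)>0$ and $z(2)>0$.

Since $f(0)\le f(1)<0$, equations (3) and (6) give $y(1)<0$ and $y(0)<0$. Hence $z(1)=-q(1)\le-q(0)=y(0)<0$. But the right side of (7) at $n=1$ is positive, a contradiction. ∎

**Lemma 4.** *Let $T\in\mathcal T_N$ satisfy $g(T)\le\bar g$. If its neighbors in $\mathcal T_N$ have non-negative test values, then $T$ is locally optimal.*

*Proof.* We need only show that $\psi(M)\ge0$ when $M=N$. Here (14) holds and Lemma 2 applies. We claim that
$$y(M)\le K+\frac{\mu}{\mu_2}q(1)^+.\tag{15}$$

If $m=1$, then $y(M)=K-D(M-1)\le K-D(2)\le K$.

If $m\ge2$, then $D$ is non-decreasing on $n\ge1$ and non-positive up to $m$. By (8), $z(n)\le0$ for $n\ge2$, so
$$y(M)=\nabla D(M)+z(M)\le K-D(1).$$
Lemma 1 gives $y(1)\ge\min(0,y(0))\ge-q(1)^+$. Equation (7) at $n=1$ now yields
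$$-\mu_2D(1)=\mu_1q(1)+\Gamma z(1)-\mu_2y(1)\le\mu\,q(1)^+.$$
This proves (15).

Since $\min(r,0)\le g\le\bar g$, we have $q(1)^+\le H(1)+r^+/\nu$ and $q(N)\ge H(N)+(r-\bar g)/\nu$. By (10) and (15), $\psi(N)=\mu_2q(N)-r-\mu_1y(N)>0$. ∎

**Lemma 5.** *Algorithm 1 never revisits a rule, and it returns a locally optimal one.*

*Proof.* By Proposition 1, no move increases $g$. If a move leaves $g$ unchanged, then it does not increase $V$, $B$ or $U$ anywhere, and it strictly lowers the value of the state in which the decision changed. So no rule recurs. The set $\mathcal T_N$ has $N(N-1)/2$ elements, and Lemma 4 applies to the final rule. ∎

**Comparison with all policies.** Let $T$ be locally optimal. By Lemma 3 and Proposition 1, $g(T)\le g(T')$ for every rule $T'$.

Let $\pi$ be any policy with $J(\pi)<\infty$, and let $n_t$ be the number of customers at time $t$. There are times $t_k\to\infty$ at which $\mathbb Eh(n_{t_k})$ stays bounded. Since $h$ is unbounded, $n_{t_k}/t_k\to0$ in probability. Also, $n_t$ is at most the initial population plus the number of arrivals by time $t$, and this bound divided by $t$ converges in $L^1$. By uniform integrability,
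$$\mathbb En_{t_k}/t_k\to0.\tag{16}$$

Replace $h$ by $h_L=\min(h,h(L))$, and mark the resulting quantities with the subscript $L$. By monotone convergence, $H_L\to H$ and $g_L(T')\to g(T')$ for each rule $T'$. The strict inequality (10) therefore holds for $h_L$, with the same $N$, when $L$ is large. Lemmas 3 and 5 then provide a rule $T_L\in\mathcal T_N$ whose residuals for $h_L$ are all non-negative.

Since $q_L$ is bounded, the value functions of $T_L$ have bounded increments. Event rates are bounded and $\mathbb EX<\infty$, so the corresponding process (13) is a martingale under $\pi$. Hence, for some constant $c_L$,
$$\mathbb E_\pi C(t)\ge\mathbb E_\pi C_L(t)\ge g_L(T_L)\,t-c_L(1+\mathbb En_t).$$
By (16), $J(\pi)\ge\min_{\mathcal T_N}g_L$. Letting $L\to\infty$ gives $J(\pi)\ge\min_{\mathcal T_N}g\ge g(T)$. ∎

## Appendix E: Proof of Theorem 3

Let $A_i$ be the number of arrivals during $S_i$, and put $a_i=\mathbb P(A_i=0)$ and $\rho_i=\lambda b_i$. For a rule $(m,M)$ with average cost $g$, define, for $n\ge1$,
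$$P_iF(n)=\mathbb EF(n-1+A_i),\qquad c_i(n)=b_i(n-g)+\tfrac\lambda2\mathbb ES_i^2+r_i.$$
Let $V_i$ be the relative value when the previous mode was $i$. Idle periods are accounted for by the convention $V_i(0)=V_i(1)-g/\lambda$. We seek the inequalities
$$V_i\le c_i+P_iV_i\quad(i=1,2),\qquad V_2\le V_1\le K+V_2,\qquad n\ge1.\tag{17}$$

**Evaluation.** The net cost of a passage from $n$ to $n-1$ in mode 2 is $\kappa(n-g)$ plus a constant, where $\kappa=b_2/(1-\rho_2)$. Let $Q$ have these increments, with $Q(m)=V_2(m)$. Then $c_2+P_2Q=Q$ on $n\ge1$, and $V_2=Q$ on $n\ge m$. The function $f=c_1+P_1Q-Q$ equals $\beta(n-g)$ plus a constant independent of the rule, where
$$\beta=b_1+\kappa(\rho_1-1)=\frac{b_1-b_2}{1-\rho_2}>0.$$

Put $Z=V_1-Q$ and $y=\nabla Z$. Then $Z(m)=0$, and $Z(n)=K$ for $n\ge M$. With $\gamma_j=\mathbb P(A_1>j)$,
$$\psi:=c_1+P_1V_1-V_1=f+\Gamma y-a_1y,$$
and $\psi(n)=0$ for $1\le n<M$. In the order of Section 4.1, the test values are $\psi(M)$, $y(M)$, $y(m+1)$ and $-a_2y(m)$.

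**Search.** Choose $N\ge2$ so that $f(N)\ge K$ when $g=g(1,2)$, and run Algorithm 1. The argument of Appendix C applies with the reference state "one customer, previous mode 1". As in Lemma 5, $g$ never increases and no rule recurs.

At the final rule, $y(M)\ge0$ and $y(m+1)\ge0$; if $M=m+1$, both equal $K$. Lemma 1, with $n_0=1$, shows that $y\ge0$ on $\{m+1,\dots,M\}$. Thus $0\le Z\le K$ on $n\ge m$, which gives $V_2\le V_1\le K+V_2$.

It also gives $y(M)\le K$, so $\psi(M)\ge0$ even if $M=N$. Consequently $f(M)\ge0$, and $\psi\ge0$ everywhere. For the remaining inequality in (17), there are two cases.

*Case 1: $y(m)\le0$.* Lemma 1 gives $y(1)\le\dots\le y(m)\le0$. Therefore $V_2-Q=Z\,\mathbf 1\{n\le m\}$ is convex and non-increasing on $n\ge0$. Since $\mathbb EA_2<1$, Jensen's inequality gives $P_2(V_2-Q)\ge V_2-Q$. This proves (17).

*Case 2: $y(m)>0$.* Then $m=1$. Let $g_2$ be the average cost of always using mode 2. By the renewal-reward theorem,
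$$y(1)=g/\lambda-\nabla Q(1)=(g-g_2)(\kappa+1/\lambda),$$
so $g_2<g$. Recompute $c_i$, $Q$ and $f$ with $g_2$ in place of $g$, which increases $f$. Raise $Z(0)$ to $0=Z(1)$, which does not decrease $P_1Z$. The functions $V_1=Q+Z$ and $V_2=Q$ now satisfy the convention at $0$ and (17), with $g=g_2$.

**Comparison with all policies.** In both cases, (17) holds with a value $g$ attained by one of the stated policies. For $L\ge M$, let $R(x)=\frac\kappa2((x-L)^+)^2$. By Taylor's formula,
$$P_iR(n)-R(n)=\kappa(\rho_i-1)(n-L)^++e_{i,L}(n),\qquad 0\le e_{i,L}\le\tfrac\kappa2\mathbb E(A_i-1)^2.$$
For $i=2$, the first term on the right is non-positive. For $i=1$, it is at most $\psi(n)$, because $\psi(n)=f(n)\ge\beta(n-L)$ for $n>L$.

For each fixed $n$, dominated convergence gives $e_{i,L}(n)\to0$ as $L\to\infty$. Given $\varepsilon>0$, we can therefore choose $L$ so that $e_{i,L}(n)\le\varepsilon b_2n$ for all $n\ge1$. The functions $V_i-R$ grow at most linearly, and they satisfy (17) up to $\varepsilon$ times the expected cost of the step. Summing over $k$ steps of any policy gives
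$$(1+\varepsilon)\,\mathbb E[\text{cost}]\ge g\,\mathbb E[\text{duration}]-c\,(1+\mathbb En_k),$$
where $c$ is a constant and $n_k$ is the queue length after these steps.

If the policy has finite average cost, then $\mathbb En_k$ is bounded along a subsequence. The expected duration is at least $kb_2$. The average cost is therefore at least $g/(1+\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

## References

[1] F. Avram and M. Vidmar. First passage problems for upwards skip-free random walks via the scale functions paradigm. *Advances in Applied Probability* 51, 2019.

[2] J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research* 72, 2024.

[3] A. Federgruen and H. C. Tijms. Computation of the stationary distribution of the queue size in an M/G/1 queueing system with variable service rate. *Journal of Applied Probability* 17, 1980.

[4] E. A. Feinberg and X. Zhang. Optimal switching on and off the entire service capacity of a parallel queue. arXiv:1308.0039, 2013.

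[5] M. Yu. Kitaev and R. F. Serfozo. M/M/1 queues with switching costs and hysteretic optimal control. *Operations Research* 47, 1999.

[6] G. Koole. A simple proof of the optimality of a threshold policy in a two-server queueing system. *Systems & Control Letters* 26, 1995.

[7] W. Lin and P. R. Kumar. Optimal control of a queueing system with two heterogeneous servers. *IEEE Transactions on Automatic Control* 29, 1984.

[8] F. V. Lu and R. F. Serfozo. M/M/1 queueing decision processes with monotone hysteretic optimal policies. *Operations Research* 32, 1984.

[9] R. D. Nobel and H. C. Tijms. Optimal control of a queueing system with heterogeneous servers and setup costs. *IEEE Transactions on Automatic Control* 45, 2000.

[10] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[11] A. Roy, V. Borkar, A. Karandikar and P. Chaporkar. A structure-aware online learning algorithm for Markov decision processes. *VALUETOOLS*, 2019. arXiv:1811.11646.

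[12] S. Stidham and R. R. Weber. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research* 37, 1989.

[13] H. C. Tijms. On the optimality of a switch-over policy for controlling the queue size in an M/G/1 queue with variable service rate. *Lecture Notes in Computer Science* 40, 1976.

[14] I. Viniotis and A. Ephremides. Extension of the optimality of the threshold policy in heterogeneous multiserver queueing systems. *IEEE Transactions on Automatic Control* 33, 1988.

[15] W. Wang, T. Ameen, Y. Chen, Y. Hong, J. Nichols and M. Zurek. Optimality of a threshold policy for a queueing system with one fast server and two identical slow servers. arXiv:2607.22580, 2026.
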